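# Sharp Error Bounds for Learning under Adaptively Censored Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under censored feedback, a learner sees a label only when it admits the sample. Yang, Payani and Naghizadeh extended the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality to such data when fixed thresholds cut the domain into two or three regions. We prove an inequality for any number of regions, with the single term $2\exp(-\eta^2/(2\sigma^2+6\eta/n))$. The variance $\sigma^2$ is explicit and asymptotically optimal, and the factor 2 is Massart's. The inequality yields a confidence band computed from the data alone. It keeps its constants when thresholds are updated adaptively, provided they meet a sampling plan fixed in advance. We then determine, up to a universal constant, the minimax generalization error over classes of given VC dimension under arbitrary adaptive admission rules. The rate has no logarithmic factor in the sample size and needs no lower bound on admission probabilities.

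## 1 Introduction

A lender learns whether an applicant repays only by granting the loan. Its data therefore accumulate above its approval threshold, and below that threshold only when it explores. If it also retrains its model, past outcomes decide which labels it sees next. Guarantees for independent and identically distributed (IID) samples do not cover such data.

Yang, Payani and Naghizadeh [1] bound the error in estimating a cumulative distribution function (CDF) in this setting. Their Theorems 2 and 3 apply the DKW inequality in each region and take a union bound. The results contain the unobserved errors in the estimated masses of the regions, and gain a term with each new region. Their generalization bound (Theorem 4 there) contains a term that later data cannot reduce. They leave adaptively updated models and VC-type bounds as open directions. We sharpen their CDF bounds to the optimal exponent and treat both directions.

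**Our approach.** We run one exponential martingale across the whole domain. Under threshold censoring, the effective sample size increases with the feature value. Because of this monotonicity, a martingale tuned to the point of largest variance controls every other point as well. We handle adaptivity by two reductions to independent data: an exact matching for thresholds, and a Poisson comparison for general admission rules.

**Summary of findings and contributions.**

1. We prove a DKW inequality for any number of thresholds (Theorem 2) and a data-driven version of it (Corollary 1). Its variance cannot be improved (Proposition 1).
2. We prove a VC inequality for arbitrary adaptive admission rules (Theorem 3), and show that it attains the minimax rate (Theorem 4).
3. We extend the CDF bounds to adaptive thresholds with unchanged constants (Theorem 5). We also bound the generalization error in terms of the thresholds actually used (Corollary 2).

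## 2 Related Works

The DKW inequality [2] received its sharp constant from Massart [3]. Reeve [4] gave a martingale proof. Our martingale reduces to his, after reflection, when there is no censoring. Its compensator under censoring and the bound on that compensator are the new steps. Balancing two one-sided tests to obtain an interval of fixed width goes back to Huber [5].

For a single label, censored feedback is left truncation. The product-limit estimator we use is Lynden-Bell's [6], and its asymptotic variance and martingale structure are classical [7, 8]. For right censoring, Bitouzé, Laurent and Massart [9] prove a DKW-type inequality with an unspecified linear term in the exponent. For IID data with known bounded importance weights, Pournaderi [10, Proposition 3.5] obtains a deviation term at the variance scale, plus a term of the same order in the sample size with an unspecified constant. We know of no earlier finite-sample bound under left truncation with both the optimal variance and the factor 2.

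Uniform bounds for adaptively collected data [11–13] assume positive propensities in every round. Jin et al. [14] require overlap only for the optimal policy, but still weight by per-round propensities. These vanish in a censored region. Pooling propensities over rounds is known for fixed logging policies [15, 16], and is used in a particular active learning algorithm in [17]. Optimality under adaptive logging is listed as future work in [16]. We pool over rounds and allow every adaptive rule.

Our Poisson comparison applies Le Cam's Poissonization device [18, Section 3.5] round by round. It is related to soft local times [19] and to the coupling for smoothed adversaries in [20], which oversamples by a logarithmic factor.

## 3 Problem Setting

**The data.** Samples $Z_t=(X_t,Y_t)\in\mathcal X\times\{0,1\}$ have law $P$. They are adapted to a filtration $(\mathcal F_t)$, and $Z_t$ is independent of $\mathcal F_{t-1}$.

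**The admission rule.** Before round $t$, the learner picks a region $A_t\subseteq\mathcal X$ whose indicator is jointly measurable in $\mathcal F_{t-1}$ and $x$. Exploration coins for round $t$ belong to $\mathcal F_{t-1}$. The label $Y_t$ is revealed exactly when $X_t\in A_t$. The *exposure* of a point is
$$\Lambda_T(x)=\#\{t\le T:x\in A_t\}.$$
A threshold rule on the real line has $A_t=\{x\ge\theta_t\}$. In the model of [1], $\theta_t=-\infty$ for the initial sample. Afterwards $\theta_t$ equals a lower bound $LB$ with probability $\epsilon$, and equals $\theta$ otherwise.

**The fixed-threshold model.** Suppose the thresholds do not depend on the data. Fix a label, and let $F$ be the CDF of the feature given that label. Condition on the thresholds and on which rounds yield an admitted sample with that label. We obtain independent $X_1,\dots,X_K$, where $X_i$ has law $F$ conditioned on $\{x\ge\tau_i\}$ for a known $\tau_i$.

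Let $n\ge1$ be the number of $i$ with $\tau_i=-\infty$, and put $\alpha_i=F(\tau_i-)<1$. Define
$$N(u)=\sum_{i:\alpha_i\le u}\frac1{1-\alpha_i},\qquad \sigma^2=\max_{0\le u<1}\,(1-u)^2\int_0^u\frac{dw}{(1-w)^2N(w)}. \tag{1}$$
Here $N(u)\ge n$ is the effective sample size at quantile $u$. It follows from (1) that $\sigma^2\le 1/(4n)$ and $\sigma^2\le\int_0^1du/N(u)$.

**The estimators.** Sort the sample and set
$$r_j=\#\{i:\tau_i\le X_{(j)}\}-j+1,\qquad \hat S_j=\prod_{l\le j}\Big(1-\frac1{r_l}\Big),\qquad \hat S_0=1.$$
Let $\hat S(x)=\hat S_j$ for $j=\#\{i:X_i\le x\}$. The product-limit estimator is $\hat F=1-\hat S$. With one threshold and no exploration, it is exactly the estimator of [1, Theorem 2].

For $0<\eta<1/2$, put $a=\operatorname{artanh}(2\eta)$ and
$$\tilde F_\eta(x)=1-\eta\coth\frac{a}{2\hat S(x)},\qquad \coth\infty=1.$$
As $\eta\to0$, this differs from $\hat F(x)$ by $O(\eta^2/\hat S(x))$. We write $\|\cdot\|$ for the supremum norm.

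## 4 Error Bounds on CDF Estimates (Fixed Thresholds)

We begin with the IID benchmark. Proofs of the new results are in the Appendix.

**Theorem 1 (DKW inequality [2, 3]).** *The empirical CDF $F_n$ of $n$ IID samples satisfies $\mathbb P(\|F_n-F\|>\eta)\le2e^{-2n\eta^2}$ for all $\eta>0$.*

### 4.1 CDF bounds for any number of regions

The first lemma moves to the quantile scale and identifies the jump sizes of $\hat F$.

**Lemma 1 (Jump sizes).** *To bound the errors of $\hat F$ and $\tilde F_\eta$, it suffices to take $F$ uniform on $[0,1]$ and $\tau_i=\alpha_i$. This reduction preserves the $r_j$. In that case let $r(u)=\#\{i:\alpha_i<u\le X_i\}$. Almost surely, whenever $u>0$ and $\hat S(u-)>0$,*
$$\hat N(u):=\frac{r(u)}{\hat S(u-)}=\sum_{i:\alpha_i<u}\frac1{\hat S(\alpha_i)}\ge n.$$
*A jump of $\hat F$ at $u$ has size $1/\hat N(u)$.*

For the rest of this subsection, let
$$v=\min\Big\{\sigma^2+\frac{3\eta}{n},\ \frac1{4n}\Big\}. \tag{2}$$

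**Lemma 2 (Boundary crossing).** *In the uniform case, let $\zeta=\inf\{u\in[0,1):|\tilde F_\eta(u)-u|>\eta\}$, with $\inf\emptyset=1$. There is a deterministic $\nu\ge1/(4v)$ with the following property. For $0<|\kappa|\le2\eta$ and $b\in\mathbb R$, the probability that*
$$\hat S(u)\log\Big(1+\frac{\kappa}{1-u}\Big)\ge b\quad\text{for some }u\le\zeta\text{ with }1-u>\max(0,-\kappa)$$
*is at most*
$$\exp\Big\{\nu\big(\log(1+\kappa)-b\big)+\frac{\kappa^2}{2}\Big(\nu-\frac1{4v}\Big)\Big\}.$$

These lemmas give the main result.

**Theorem 2.** *In the fixed-threshold model, for every $F$ and every $0<\eta<1/2$,*
$$\mathbb P\big(\|\tilde F_\eta-F\|>\eta\big)\le2\exp\Big(-\frac{\eta^2}{2v}\Big), \tag{3}$$
$$\mathbb P\big(\|\hat F-F\|>\eta+8\eta^2\big)\le3\exp\Big(-\frac{\eta^2}{2v}\Big). \tag{4}$$

The right side of (3) never exceeds $2e^{-2n\eta^2}$, and equals it when there is no censoring. The number of regions does not appear.

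**A bound computed from the data.** The unknown $\sigma^2$ can be replaced by the largest value of Greenwood's variance estimate,
$$\hat\sigma^2=\max_{j:\hat S_j>0}\ \hat S_j^2\sum_{l\le j}\frac1{r_l(r_l-1)}.$$

**Corollary 1.** *For $0<\delta<1$, with probability at least $1-\delta$,*
$$\|\hat F-F\|\le\hat\sigma\sqrt{2\log(3/\delta)}+\frac{22\log(3/\delta)}{n}.$$

### 4.2 Can the bound be tightened?

Repeating the list of thresholds $q$ times replaces $\sigma^2$ by $\sigma^2/q$ and $n$ by $qn$. At $\eta=z\sigma/\sqrt q$, the right side of (3) then tends to $2e^{-z^2/2}$. The same limit holds along any sequence of CDFs converging uniformly to $F$.

**Proposition 1.** *Fix a continuous $F$, thresholds $\tau_1,\dots,\tau_K$, and $0<z<z'$. There are CDFs $F_q^\pm$ with $\|F_q^\pm-F\|=O(q^{-1/2})$ such that all estimators $G_q$ based on the $qK$ samples satisfy*
$$\liminf_{q\to\infty}\ \max_\pm\ \mathbb P_{F_q^\pm}\big(\|G_q-F_q^\pm\|>z\sigma/\sqrt q\big)\ge\Phi(-z'),$$
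*where $\Phi$ is the standard normal CDF.*

Since $\log\Phi(-z)\sim-z^2/2$, no estimator satisfies (3) with $\sigma^2$ replaced by $c\sigma^2$ for a constant $c<1$. The factor 2 in (3) is also necessary. Without censoring and for continuous $F$, the left side at $\eta=z/\sqrt n$ is asymptotically at least Kolmogorov's tail probability, which is $(2+o(1))e^{-2z^2}$ as $z\to\infty$.

**Comparison with [1, Theorem 2].** Take one threshold with censored mass $0<\alpha\le1/2$, and $k\ge n/(2\alpha)$ additional samples. For $u\le\alpha$, the function maximized in (1) is $u(1-u)/n$. For $u>\alpha$, with $t=(1-u)/(1-\alpha)$, it is
$$t^2\frac{\alpha(1-\alpha)}n+t(1-t)\frac{1-\alpha}{n+k/(1-\alpha)}\le(2t-t^2)\frac{\alpha(1-\alpha)}n.$$
Hence $\sigma^2=\alpha(1-\alpha)/n$.

The argument of [1] conditions on the number $m$ of initial samples below the threshold, and needs $\eta>2|\alpha-m/n|$. The unobserved error $\alpha-m/n$ has variance $\sigma^2$. Averaging that bound over $m$ therefore gives a Gaussian exponent no better than $\eta^2/(8\sigma^2)$. Inequality (4) gives $\eta^2/(2\sigma^2)$ for the same estimator. In the limit of large samples and then high confidence, it certifies the same accuracy from a quarter of the data.

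### 4.3 How much exploration is needed?

Let $\beta$ and $\alpha$ be the masses below $LB$ and $\theta$. After $T$ further arrivals with the given label, $N$ has mean $n$, $n+\epsilon T$ and $n+T$ on the three regions. Evaluated at these means, $\sigma^2$ is continuous and nonincreasing in $\epsilon\in[0,1]$, and
$$\sigma^2\le\frac\beta n+\frac{\alpha-\beta}{n+\epsilon T}+\frac{1-\alpha}{n+T}.$$
In [1], a small amount of exploration worsens the bound, as does each extra exploration region. Neither penalty occurs in Theorem 2, since adding a sample at any threshold can only lower (1).

## 5 Generalization Error Bounds under Adaptive Censoring

Now let $\mathcal X$ and the admission rule be arbitrary. Let $\mathcal H$ be a class of classifiers of VC dimension $d\ge1$, taken countable for measurability. Write
$$R(h)=P(h(X)\ne Y),\qquad D=d+\log(1/\delta).$$
Below, $\mathbb E_X$ integrates over a fresh feature only, and $C$ denotes a universal constant that may change between statements.

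A *plan* is a bounded measurable function $\lambda:\mathcal X\to\{1,2,\dots\}$ fixed in advance. We use the first $\lambda(x)$ rounds in which $x$ is exposed:
$$B_t=\{x\in A_t:\Lambda_t(x)\le\lambda(x)\},\qquad \hat R_T^\lambda(h)=\sum_{t\le T}\frac{\mathbf 1\{X_t\in B_t,\ h(X_t)\ne Y_t\}}{\lambda(X_t)}.$$
Define the measures $\mu_t=\mathbf 1_{B_t}(x)P$ and $\mu=\lambda(x)P$, and the martingales
$$M_T(f)=\sum_{t\le T}\big(\mathbf 1_{B_t}(X_t)f(Z_t)-\mu_tf\big).$$

**Lemma 3 (Poisson comparison).** *Let $\Pi$ be a Poisson process with intensity $\mu$. For every countable, uniformly bounded class $\mathcal G$, every $T$ and every $\ell>0$,*
$$\mathbb E\exp\Big(\ell(1-e^{-1})\sup_{f\in\mathcal G}|M_T(f)|\Big)\le\mathbb E\exp\Big(\ell\sup_{f\in\mathcal G}|\Pi f-\mu f|\Big).$$

The right side does not depend on the admission rule, so tools for independent data apply.

**Theorem 3.** *Let $V_\lambda=\mathbb E_X[1/\lambda(X)]$. For every admission rule, with probability at least $1-\delta$, simultaneously for all $T$,*
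$$\sup_{h\in\mathcal H}|\hat R_T^\lambda(h)-R(h)|\le\underbrace{\mathbb E_X\Big(1-\frac{\Lambda_T(X)}{\lambda(X)}\Big)_+}_{\text{unmet part of the plan}}+\underbrace{C\Big(\sqrt{DV_\lambda}+\frac D{\min\lambda}\Big)}_{\text{sampling error}}.$$

A suitable plan attains the optimal rate. For a bounded measurable $\Lambda:\mathcal X\to\{0,1,\dots\}$, let $\rho(\Lambda,D)$ be the solution in $(0,1]$ of
$$\rho=\mathbb E_X\min\Big\{1,\frac{D}{\rho\,\Lambda(X)}\Big\}. \tag{5}$$
The right side is continuous and nonincreasing in $\rho$, and tends to 1 as $\rho\to0$. The solution therefore exists and is unique.

**Theorem 4.** *Fix $\Lambda$ and the feature distribution, and let $\rho=\rho(\Lambda,D)$.*

*(i) Take $\lambda=\max\{\Lambda,\lceil D/\rho\rceil\}$. For every admission rule, with probability at least $1-\delta$,*
$$\sup_{h\in\mathcal H}|\hat R_T^\lambda(h)-R(h)|\le C\rho\quad\text{at every }T\text{ with }\Lambda_T\ge\Lambda.$$
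*At such times, any minimizer of $\hat R_T^\lambda$ has excess risk at most $2C\rho$.*

*(ii) Suppose the feature distribution is atomless and $\delta\le1/10$. There is a class $\mathcal H$ of VC dimension $d$ with the following property. For every horizon $T$, every admission rule that guarantees $\Lambda_T\le\Lambda$, and every learner $\hat h$, some conditional law of the labels gives*
$$\mathbb P\Big(R(\hat h)-\min_{h\in\mathcal H}R(h)\ge\rho/32\Big)>\delta.$$
*This holds even if the learner knows the feature distribution and sees all rejected features.*

Equation (5) gives
$$\rho\le\sqrt{\big(d+\log(1/\delta)\big)\,\mathbb E_X[1/\Lambda(X)]}.$$
This is the IID rate with the sample size replaced by the harmonic mean of the exposure. Equation (5) also covers regions that are never exposed, where this simpler bound is infinite.

By comparison, [1, Theorem 4] contains three times the error in the initial label frequency. That term has order $n^{-1/2}$ for an initial sample of size $n$, however long the learner explores. Under continued pure exploration, $\rho$ tends to zero.

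## 6 Error Bounds for Data-Dependent Thresholds

We return to threshold rules, and let each $\theta_t$ depend on the past in any way. Fix *slots* with levels $b_1\le\dots\le b_J$ in $[-\infty,\infty)$. Before seeing $Z_t$, assign round $t$ to the vacant slot of smallest index with $b_j\ge\theta_t$, if there is one. Say that the slots are *covered* at time $T$ if
$$\#\{t\le T:\theta_t\le b_j\}\ge j\quad\text{for all }j.$$

**Theorem 5.** *On an enlarged probability space there are IID samples $W_j=(X'_j,Y'_j)\sim P$, $j\le J$, such that slot $j$ holds $W_j$ for every $j$ whenever the slots are covered.*

*Fix a label $y$, and let $I=\{j:Y'_j=y,\ X'_j\ge b_j\}$. Conditionally on $I$, provided $b_j=-\infty$ for some $j\in I$, Theorem 2 and Corollary 1 hold for $(X'_j)_{j\in I}$ with thresholds $(b_j)_{j\in I}$. The learner has observed this sample whenever the slots are covered.*

Thus the probability that the slots are ever covered and the reported band fails obeys the same bound as for fixed thresholds. One may choose among $M$ prespecified lists of slots after seeing the data, by replacing $\delta$ with $\delta/M$.

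For the generalization error, an additive logarithm removes the need to fix a plan.

**Corollary 2.** *Suppose $A_t=\{x:\varphi(x)\ge\theta_t\}$ for a fixed score $\varphi$, normalized so that $\varphi(X)$ is uniform on $[0,1]$. There are plans $\lambda_T$, computed from $\Lambda_T$, such that with probability at least $1-\delta$, for all $T\ge2$,*
$$\sup_{h\in\mathcal H}\big|\min\{1,\hat R_T^{\lambda_T}(h)\}-R(h)\big|\le C\rho\big(\Lambda_T,\ d+\log(T/\delta)\big).$$

## 7 Conclusion, Limitations and Future Work

The variance (1) governs CDF estimation under threshold censoring, and the fixed point (5) governs generalization under arbitrary censoring. For a given planned exposure, adaptivity changes neither the constants of the first bound nor the rate of the second.

**Scope of the lower bounds.** Proposition 1 concerns estimators built from the admitted samples of one label, as in [1]. Rejected features may carry further information about that label's CDF. Theorem 4(ii) allows their use, but is a worst case over classes and label distributions.

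**Other limitations.** We have not optimized the second-order constants 3, 8 and 22. Evaluating the generalization bounds and tuning their plans uses the feature distribution. We do not know how far the $\log T$ in Corollary 2 can be reduced.

## Appendix: Proofs

In A.1–A.5, $s$ denotes one minus the current quantile. We use the elementary inequalities
$$|\log(1+y)|\le\frac{|y|}{\sqrt{1+y}}\ \ (y>-1),\qquad \log(1+y)\ge\frac{2y}{2+y}\ \ (y\ge0),\qquad 2\eta\le a\le\frac{2\eta}{1-4\eta^2}. \tag{6}$$

### A.1 Proof of Lemma 1

Write $X_i=F^{-1}(U_i)$, with independent $U_i$ uniform on $(\alpha_i,1)$. Almost surely the $U_i$ differ from each other and from all the $\alpha_j$. Then $\tau_i\le X_j$ if and only if $\alpha_i<U_j$, and $X_j\le x$ if and only if $U_j\le F(x)$.

The data $(\alpha_i,U_i)$ therefore give the same $r_j$, and their estimator at $F(x)$ equals the original estimator at $x$. So the supremum errors in the uniform case dominate the original ones.

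In the uniform case, $r(X_{(j)})=r_j$. On passing a sample point, $r$ and $\hat S$ are both multiplied by $1-1/r_j$, so their ratio is unchanged unless both vanish. On passing $\alpha_i$, sample $i$ adds one to $r$, and hence adds $1/\hat S(\alpha_i)$ to the ratio. This proves the identity. At least $n$ of its terms equal 1. The jump size is $\hat S(u-)/r(u)=1/\hat N(u)$. ∎

### A.2 Proof of Lemma 2

**Step 1: the band.** Since $\operatorname{arcoth}y=\frac12\log\frac{y+1}{y-1}$, for $u<1$ we have
$$\begin{aligned}\tilde F_\eta(u)<u-\eta&\iff\hat S(u)\log(1+2\eta/s)>a,\\ \tilde F_\eta(u)>u+\eta&\iff s>2\eta\ \text{ and }\ \hat S(u)\log(1-2\eta/s)>-a.\end{aligned} \tag{7}$$
By (6) and (7), every $u<\zeta$ satisfies
$$\hat S(u)\le\frac{s+\eta}{1-4\eta^2},\qquad\text{and so}\qquad \hat S(u)\le\frac{s}{1-2\eta}\ \text{ if }s\ge\tfrac12. \tag{8}$$

**Step 2: the martingale.** Let $Q(u)=\#\{i:X_i\le u\}$. Sample $i$ has hazard $1/s$ after $\alpha_i$, so $dQ-r\,du/s$ is a martingale differential in the natural filtration indexed by $u$.

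For $\nu>0$ and $s>\max(0,-\kappa)$, define
$$\psi(u)=\nu\log\Big(1+\frac\kappa s\Big),\qquad \gamma(u)=\frac{\hat S(u-)}{s}\int_0^{\psi(u)}\big(e^{-t/\nu}-e^{-t/\hat N(u)}\big)\,dt,$$
with $\gamma(u)=0$ when $\hat S(u-)=0$. Put
$$\Gamma(u)=\int_0^u\gamma(w)\,dw,\qquad \mathcal E(u)=\exp\big(\psi(u)\hat S(u)-\Gamma(u)\big).$$
Differentiation gives $\psi'=s^{-1}\int_0^\psi e^{-t/\nu}dt$. Using Lemma 1, while $\hat S(u-)>0$,
$$d\mathcal E=\mathcal E(u-)\big(e^{-\psi/\hat N}-1\big)\big(dQ-r\,du/s\big).$$
After $\hat S$ reaches zero, $\mathcal E$ is constant. The integrand is predictable and bounded on compact subintervals of the domain. Hence $\mathcal E$ is a nonnegative martingale with $\mathcal E(0)=(1+\kappa)^\nu$.

Ville's inequality gives $\mathbb P(\sup\mathcal E\ge c)\le\mathcal E(0)/c$. It therefore suffices to find $\nu\ge1/(4v)$, independent of $\kappa$, with
$$\Gamma(u)\le\frac{\kappa^2}2\Big(\nu-\frac1{4v}\Big)\quad\text{for }u\le\zeta. \tag{9}$$
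For either sign of $\psi$, the mean value theorem and $\hat N\ge n$ give
$$\gamma\le\frac{\hat S(u-)}s\Big(\frac1{\hat N}-\frac1\nu\Big)_+\int_0^{|\psi|}te^{t/n}\,dt. \tag{10}$$
If $v=1/(4n)$, take $\nu=n$. Then $\gamma\le0$ and (9) holds.

From now on assume $v=\sigma^2+3\eta/n<1/(4n)$. Then $\eta<1/12$, and
$$(1-2\eta)^2(1-4\eta)\Big(v-\frac\eta n\Big)\ge v-\frac\eta n-8\eta v\ge\sigma^2. \tag{11}$$

**Step 3: the choice of $\nu$.** The function maximized in (1) is continuous, positive on $(0,1)$, and at most $u(1-u)/n$. So it has an interior maximizer $u_*$. Put $s_*=1-u_*$ and $\nu_*=s_*/(2\sigma^2)$.

Its left and right derivatives at $u_*$ are $1/N(u_*-)-1/\nu_*$ and $1/N(u_*)-1/\nu_*$. Since $N$ is nondecreasing,
$$N\le\nu_*\ \text{ on }[0,u_*),\qquad N(u_*)\ge\nu_*.$$
Consequently
$$0\le\int_0^{u_*}\Big(\frac1{N(u)}-\frac1{\nu_*}\Big)\frac{du}{s^2}=\frac{\sigma^2}{s_*^2}-\frac1{\nu_*}\Big(\frac1{s_*}-1\Big)=\frac1{\nu_*}\Big(1-\frac1{2s_*}\Big). \tag{12}$$
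In particular $s_*\ge1/2$. These facts about $u_*$ do not depend on $\eta$.

Choose $\nu=s_*/(2v)=\nu_*\sigma^2/v$. Then $\nu\ge1/(4v)$, and (11) gives $\nu\le(1-2\eta)\nu_*$.

**Step 4: the compensator.** We need only consider points with $\hat S(u-)>0$. For $u_*<u<\zeta$, Lemma 1 and (8) give $\hat N(u)\ge(1-2\eta)N(u_*)\ge\nu$. Hence $\gamma(u)\le0$ there.

For almost every $u<\min(u_*,\zeta)$, they give $\hat N(u)\ge(1-2\eta)N(u)$. Therefore
$$\frac{\hat S(u-)}s\Big(\frac1{\hat N}-\frac1\nu\Big)_+\le\frac1{(1-2\eta)^2}\Big(\frac1N-\frac1{\nu_*}\Big).$$
In this range, (6) and $s\ge s_*\ge1/2$ give
$$|\psi|\le\frac{\nu|\kappa|}{s\sqrt{1-4\eta}}\le\frac{\eta}{v\sqrt{1-4\eta}}\le\frac{3\eta}{2v}.$$
Thus $2|\psi|/(3n)\le\eta/(nv)<1/3$. Expanding the exponential and using $2/(k!(k+2))\le(2/3)^k$, we get
$$\int_0^{|\psi|}te^{t/n}dt\le\frac{\psi^2/2}{1-2|\psi|/(3n)}\le\frac{\nu^2\kappa^2}{2s^2(1-4\eta)}\cdot\frac v{v-\eta/n}.$$
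Substitute these bounds into (10) and use (11):
$$\gamma(u)\le\frac{v}{\sigma^2}\cdot\frac{\nu^2\kappa^2}{2s^2}\Big(\frac1N-\frac1{\nu_*}\Big)=\frac{\nu\nu_*\kappa^2}{2s^2}\Big(\frac1N-\frac1{\nu_*}\Big).$$
The last expression is nonnegative on $[0,u_*)$. By (12), its integral over that interval is $\frac{\nu\kappa^2}2(1-\frac1{2s_*})=\frac{\kappa^2}2(\nu-\frac1{4v})$. This proves (9). ∎

### A.3 Proof of Theorem 2

Work in the uniform case. Since $\hat S(1)=0$, neither tolerance is exceeded at $u=1$. So the event in (3) is $\{\zeta<1\}$.

On this event, (7) and right-continuity show that the crossing in Lemma 2 occurs at $u=\zeta$, for $(\kappa,b)=(2\eta,a)$ or $(-2\eta,-a)$. In both cases
$$\log(1+\kappa)-b=\tfrac12\log(1-4\eta^2)\le-2\eta^2.$$
Each crossing thus has probability at most $e^{-\eta^2/(2v)}$, which proves (3).

For (4), suppose $\zeta=1$. Then (8) and $\hat S\le1$ give $\hat S\le s+\eta+4\eta^2$. If $s>2\eta$, then (6) and (7) give
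$$\hat S\ge s\sqrt{1-2\eta/s}\ge s-\eta-2\eta^2/s.$$
The last expression is nonpositive for $0<s\le2\eta$, so it is a lower bound on $\hat S$ there too.

An error above $\eta+8\eta^2$ therefore requires a point with $\eta<s<1/4$ and $\hat S<s-\eta$. At that point, by (6),
$$\hat S\log(1-\eta/s)\ge-\eta\sqrt{1-\eta/s}\ge-\eta+2\eta^2.$$
Apply Lemma 2 with $\kappa=-\eta$ and $b=-\eta+2\eta^2$. Since $\log(1-\eta)\le-\eta-\eta^2/2$, this event has probability at most $e^{-2\nu\eta^2}\le e^{-\eta^2/(2v)}$. Adding $\mathbb P(\zeta<1)$ proves (4). ∎

### A.4 Proof of Corollary 1

Work in the uniform case, and let $L=\log(3/\delta)$. We may assume $L/n<1/22$, since otherwise the claim is trivial. By continuity, choose $\eta>0$ with $\eta^2=2Lv$, where $v$ is given by (2). Then $\eta^2\le L/(2n)$, so $\eta<1/6$. By (4), with probability at least $1-\delta$,
$$\Delta:=\|\hat F-F\|\le\eta+8\eta^2\le7\eta/3<1/2.$$
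Assume this event. On $[0,u_*]$ we have $s\ge s_*\ge1/2$, and hence
$$\hat S\ge(1-2\Delta)s,\qquad \hat N\le\frac N{1-2\Delta},\qquad \frac1{\hat S}\ge\frac1s-\frac\Delta{s_*^2}.$$
The jump of $1/\hat S$ at $X_{(l)}$, divided by $\hat N(X_{(l)})$, equals $1/(r_l(r_l-1))$. Also, $1/N$ is a nonnegative combination of indicators of initial intervals, with total weight at most $1/n$. It follows that
$$\hat\sigma^2\ge\hat S(u_*)^2\int_{(0,u_*]}\frac{d(1/\hat S)}{\hat N}\ge(1-2\Delta)^3s_*^2\int_{(0,u_*]}\frac{d(1/\hat S)}{N}\ge(1-2\Delta)^3\Big(\sigma^2-\frac\Delta n\Big).$$
Thus $\sigma^2\le\hat\sigma^2+\Delta/n+6\Delta\sigma^2\le\hat\sigma^2+6\eta/n$, using $\sigma^2\le1/(4n)$.

We obtain $\eta^2\le2L\hat\sigma^2+18L\eta/n$, and so $\eta\le\hat\sigma\sqrt{2L}+18L/n$. Finally, $8\eta^2\le4L/n$. ∎

### A.5 Proof of Proposition 1

We construct the alternatives on the quantile scale and compose them with $F$. For large $q$, give them hazards $(1\pm g(u)/\sqrt q)/s$, where
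$$g(u)=\frac{z's_*}{\sigma}\cdot\frac{\mathbf 1\{u\le u_*\}}{sN(u)}.$$
They are within $O(q^{-1/2})$ of the uniform CDF. By (1), $\int g\,du/s=z'\sigma/s_*$ and $\int g^2N\,du=z'^2$.

Their CDFs at $u_*$ differ by $2z'\sigma/\sqrt q+O(1/q)$, which eventually exceeds $2z\sigma/\sqrt q$. An estimator therefore defines a test between them that is correct whenever the estimation error is at most $z\sigma/\sqrt q$.

One copy of the design contributes
$$\int\log\frac{1+g/\sqrt q}{1-g/\sqrt q}\,dQ-\frac2{\sqrt q}\int\frac{gr}{s}\,du=\frac{2\xi}{\sqrt q}+O(q^{-3/2})$$
to the log-likelihood ratio, where $\xi=\int g\,(dQ-r\,du/s)$ is bounded.

Under the uniform law, $\mathbb Er(u)=sN(u)$ for almost every $u$. Under the alternatives, $\xi$ therefore has mean $\pm(z'^2+o(1))/\sqrt q$ and variance $z'^2+o(1)$. By the central limit theorem, the full log-likelihood ratio converges to a normal law with mean $\pm2z'^2$ and variance $4z'^2$. By the Neyman–Pearson lemma, the smallest sum of the two error probabilities tends to $2\Phi(-z')$. ∎

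### A.6 Proof of Lemma 3

Independently of the whole learning process, draw IID Poisson(1) counts $k_t$ and IID samples $Z_{t,2},Z_{t,3},\dots$ from $P$. Set $Z_{t,1}=Z_t$ and
$$\Pi_t=\sum_{i\le k_t}\mathbf 1_{B_t}(X_{t,i})\,\delta_{Z_{t,i}}.$$
Given $\mathcal F_{t-1}$ and the auxiliary variables of earlier rounds, $\Pi_t$ is Poisson with intensity $\mu_t$.

Since $\sum_{t\le T}\mathbf 1_{B_t}=\min(\Lambda_T,\lambda)$, the measure $\mu_0=\mu-\sum_{t=1}^T\mu_t$ is nonnegative. Given everything so far, draw a Poisson process $\Pi_0$ with intensity $\mu_0$. Put $\Pi=\sum_{t=0}^T\Pi_t$.

For bounded $f\ge0$, condition successively in the reverse order of construction. This gives
$$\mathbb E\prod_{t=0}^T\exp\big(-\Pi_tf+\mu_t(1-e^{-f})\big)=1.$$
The intensities sum to the deterministic measure $\mu$, so $\mathbb Ee^{-\Pi f}=\exp(-\mu(1-e^{-f}))$. Hence $\Pi$ is Poisson with intensity $\mu$.

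We have $\mathbb P(k_t\ge1)=1-e^{-1}$ and $\mathbb E(k_t-1)_+=e^{-1}$. So for $1\le t\le T$,
$$\mathbb E[\Pi_tf\mid\mathcal F_T]=(1-e^{-1})\mathbf 1_{B_t}(X_t)f(Z_t)+e^{-1}\mu_tf.$$
Also $\mathbb E[\Pi_0f\mid\mathcal F_T]=\mu_0f$. Therefore $\mathbb E[\Pi f-\mu f\mid\mathcal F_T]=(1-e^{-1})M_T(f)$, and Jensen's inequality finishes the proof. ∎

### A.7 Proof of Theorem 3

We use a standard estimate. Take fixed points $z_i$, weights $w_i$, independent uniform signs $\xi_i$, and a class of sets of VC dimension $d$. Let $G=\sup_E|\sum_i\xi_iw_i\mathbf 1_E(z_i)|$ and $\Sigma=\sum_iw_i^2$.

Dudley's entropy bound and the VC covering bound give $\mathbb EG\le C_0\sqrt{d\Sigma}$ for a universal $C_0$ [18, Corollary 2.2.8 and Theorem 2.6.4]. The bounded differences inequality gives $\mathbb Ee^{\ell(G-\mathbb EG)}\le e^{\ell^2\Sigma/2}$ [21, Section 6.1]. Together they give
$$\mathbb Ee^{\ell G}\le\exp\big(C_0^2d/2+\ell^2\Sigma\big). \tag{13}$$

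Let $f_h(x,y)=\mathbf 1\{h(x)\ne y\}/\lambda(x)$. The error sets $\{(x,y):h(x)\ne y\}$ have VC dimension $d$.

By Jensen's inequality, replacing $\mu f$ by $\Pi'f$ for an independent copy $\Pi'$ can only increase the right side of Lemma 3. The difference $\Pi-\Pi'$ has the law of a Poisson process of intensity $2\mu$ with independent uniform signs. Condition on its points and apply (13) with $w_i=1/\lambda(x_i)$.

For $0<\ell\le\min\lambda$, the Poisson exponential formula and $e^y-1\le2y$ on $[0,1]$ give
$$\mathbb Ee^{\ell^2\Sigma}=\exp\big(2\mu(e^{\ell^2/\lambda^2}-1)\big)\le e^{4\ell^2V_\lambda}.$$
So the submartingale $\exp(\ell(1-e^{-1})\sup_h|M_T(f_h)|)$ has mean at most $\exp(C_0^2d/2+4\ell^2V_\lambda)$ for every $T$. By Doob's maximal inequality, with probability at least $1-\delta$,
$$(1-e^{-1})\sup_{T,h}|M_T(f_h)|\le4\ell V_\lambda+\frac{C_0^2d/2+\log(1/\delta)}\ell.$$
Taking $\ell=\min\{\sqrt{D/V_\lambda},\min\lambda\}$ gives the sampling term. The theorem now follows from the identity
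$$\hat R_T^\lambda(h)-R(h)=M_T(f_h)-\int\Big(1-\frac{\Lambda_T(x)}{\lambda(x)}\Big)_+\mathbf 1\{h(x)\ne y\}\,dP.\qquad∎$$

### A.8 Proof of Theorem 4

Put $\ell=D/\rho$ and $g=\min(1,\ell/\Lambda)$. Then $\mathbb E_Xg=\rho$ and $\Lambda g^2\le\ell g$.

**(i)** We have $1/\lambda\le g/\ell$, so $DV_\lambda\le\rho^2$ and $D/\min\lambda\le\rho$. Suppose $\Lambda_T\ge\Lambda$. Since $\Lambda$ is integer-valued, $\Lambda_T(x)<\lambda(x)$ forces $\Lambda(x)<\ell$, and hence $g(x)=1$. The unmet part of the plan is therefore at most $\rho$. Apply Theorem 3.

**(ii)** Since the feature distribution is atomless, we can partition $\mathcal X$ into cells $E_1,\dots,E_d$ with $\mathbb E_X[g\mathbf 1_{E_j}]=\rho/d$. Let $\mathcal H$ consist of the classifiers that are constant on each cell. For $\omega\in\{\pm1\}^d$, set
$$P_\omega(Y=1\mid x)=\tfrac12\big(1+\omega_jg(x)/4\big),\qquad x\in E_j.$$
The Bayes classifier $h_\omega$ lies in $\mathcal H$. Any classifier $h$ has excess risk $\frac14\mathbb E_X[g\mathbf 1\{h\ne h_\omega\}]\le\rho/4$.

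Flipping $\omega_j$ changes the label law at $x\in E_j$ by Kullback–Leibler divergence at most $3g(x)^2/16$. Features and exploration coins contribute no divergence. By the chain rule and $\Lambda_T\le\Lambda$, each flipped cell adds at most
$$\tfrac3{16}\,\mathbb E_X[\Lambda g^2\mathbf 1_{E_j}]\le\frac{3D}{16d}$$
to the divergence between the laws of the learner's observations. Write $L=\log(1/\delta)$.

Suppose $L\le d$. Two laws differing in one cell then have divergence at most $3/8$, so their total variation distance is below $1/2$ by Pinsker's inequality. For any output, that cell's contributions to the two excess risks sum to $\rho/(4d)$. The average of the two expected contributions is thus at least $\rho/(16d)$.

Sum over cells and average over $\omega$. Some $\omega$ has expected excess risk at least $\rho/16$. As the excess risk is at most $\rho/4$, it reaches $\rho/32$ with probability at least $1/8>\delta$.

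Now suppose $L>d$, and compare the two constant sign vectors. Their divergence is at most $3L/8$, and their excess risks sum to $\rho/4$. The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ for every event $E$ [22, Section 2.4]. So under one of the two laws, the excess risk is at least $\rho/8$ with probability at least $\delta^{3/8}/4$. This exceeds $\delta$ when $\delta\le1/10$. ∎

### A.9 Proof of Theorem 5

Suppose slot $j$ is vacant at time $T$. Every round so far with $\theta_t\le b_j$ could have used it, so each such round received its own slot of index below $j$. There are therefore at most $j-1$ such rounds. Hence covered slots are all filled.

Let $W_j$ be the sample assigned to slot $j$. If that slot is never filled, let $W_j$ be a fresh independent draw from $P$. We prove independence by the classical optional skipping argument.

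Take bounded $f_j\ge0$ with $Pf_j=1$. The slot for round $t$ is $\mathcal F_{t-1}$-measurable, and no slot is used twice. So the product of $f_j(W_j)$ over slots filled by time $T$ is a bounded martingale with mean 1. Letting $T\to\infty$ and integrating out the fresh draws gives $\mathbb E\prod_jf_j(W_j)=1$. Thus the $W_j$ are IID with law $P$.

Given $I$, the features $(X'_j)_{j\in I}$ are independent, and $X'_j$ has the label-$y$ law conditioned on $\{x\ge b_j\}$. This is the fixed-threshold model. Finally, a round assigned to slot $j$ has $\theta_t\le b_j$, so its label is revealed whenever its feature is at least $b_j$. ∎

### A.10 Proof of Corollary 2

View exposures as nondecreasing functions of the score. For $J\ge1$, cut $[0,1]$ at $2^{-J},\dots,2^{-1}$ into $J+1$ bins, each closed on the left. Consider nondecreasing plans that are constant on bins and take values in $\{2^0,2^1,\dots,2^J\}$. There are $\binom{2J+1}{J}\le4^J$ of them. Apply Theorem 3 to each with failure probability $\delta8^{-J}$. With probability at least $1-\delta$, all these bounds hold for all $J$.

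Fix $T\ge2$ and put
$$J=\lceil\log_2T\rceil,\qquad D'=d+\log(T/\delta),\qquad \rho=\rho(\Lambda_T,D'),\qquad \ell=D'/\rho.$$
Then $d+\log(8^J/\delta)\le6D'$. If $\rho=1$, the claim holds for any plan. Otherwise (5) and $\Lambda_T\le T$ imply $1\le\ell<T$, and so $\rho>1/T$.

On a bin with left endpoint $u$, let $\lambda_T$ be the largest power of two not exceeding $\max\{\ell,\Lambda_T(u)\}$. This is one of the plans above, and $\min\lambda_T\ge\ell/2$. It exceeds $\Lambda_T$ only where $\Lambda_T<\ell$, so its unmet part is at most $\rho$.

Compare the bin starting at $2^{-j}$ with the interval $[2^{-j-1},2^{-j})$. By monotonicity,
$$V_{\lambda_T}\le\frac{2}{T\ell}+\sum_{j=1}^J\frac{2\cdot2^{-j}}{\max\{\ell,\Lambda_T(2^{-j})\}}\le\frac2{T\ell}+4\int_0^1\frac{du}{\max\{\ell,\Lambda_T(u)\}}\le\frac{6\rho}{\ell}.$$
The bound from Theorem 3 is therefore at most $\rho+C(6\rho+12\rho)$. Truncating the estimate at 1 cannot increase its error. ∎
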